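\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\pf}[1]{\medskip\noindent\textbf{Proof#1.} }
\newcommand{\QED}{\hfill\emph{Q.E.D.}\medskip}

\begin{document}

\title{The Price of Unknown Identification in Minimum Distance Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how much power is lost, in the worst case, when a structural parameter is tested without knowing how well the nuisance parameters are identified. The reduced-form estimator has $m$ components and is normal with known covariance. Consider models with bounded first and second derivatives and $q$ nuisance parameters, where only $r$ singular values of the nuisance Jacobian are required to stay away from zero. If $m/\log n\to\infty$, the noncentrality that the best test needs in the worst such model, against unrestricted alternatives, is asymptotically $\lambda_m+(q-r)\log n$. Here $\lambda_m\asymp\sqrt m$ is the noncentrality needed in a linear model. The bound is attained by an explicit test that has correct finite-sample level for every compact null set. If $q>r$ and $\log n\ll m\ll\log^2n$, the minimum distance statistic needs at least twice as much in the worst case, even with the best constant critical value. We also find the exact threshold against alternatives inside the model. If $q>r$ and $n$ grows before $m$, the worst-case threshold lies asymptotically between $m$ and $2m$, whereas minimum distance needs at least $4m$.

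\begin{description}
\item[Keywords:] Minimum distance; Weak identification; Subvector inference; Minimax testing.
\item[\emph{JEL classification:} C10, C12]
\end{description}
\end{abstract}

\section{Introduction}

A structural model is often tested by asking how closely it can reproduce an estimated reduced form. The nuisance parameters used to obtain the fit are seldom known to be well identified. \citet{AE} propose to compare the minimum distance (MD) statistic with a chi-squared quantile whose degrees of freedom are estimated from the rank of the nuisance Jacobian. In their analysis the model is fixed, the rank is locally constant, and ignorance of the rank costs no power. This leaves open what ignorance costs when singular values can be small without being zero. It also leaves open whether the MD statistic is then the right one to use. We answer both questions in the minimax sense.

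The setting is the following. A reduced-form parameter $\theta_0\in\R^m$ satisfies $\theta_0=g(\theta_0,\alpha,\beta)$, where $g$ is known, $\alpha\in\R^q$ is a nuisance parameter and $\beta\in\R^p$ is the parameter of interest. We observe $\widehat\theta\sim N(\theta_0,\Sigma/n)$, with $\Sigma$ known and nonsingular. The hypothesis $H_0:\beta=\beta_0$ places $\theta_0$ in
\[
\Theta_0:=\{\theta:\theta=g(\theta,\alpha,\beta_0)\text{ for some }\alpha\}.
\]
The noncentrality of an alternative $\theta$, and the MD statistic, are
\[
D(\theta):=n\min_{\vartheta\in\Theta_0}(\theta-\vartheta)'\Sigma^{-1}(\theta-\vartheta),\qquad \widehat F:=D(\widehat\theta).
\]
Fix a level $\tau$ and a power $1-\gamma$, with $0<\tau<1-\gamma<1$. The \emph{threshold} of a test is the infimum of the $t$ such that its power is at least $1-\gamma$ at every alternative with $D(\theta)\ge t$. If $\Theta_0$ is an affine space of fixed dimension, the chi-squared test has threshold $(1+o(1))\lambda_m$ as $m\to\infty$, where
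\[
\lambda_m:=\sqrt{2m}\,(z_{1-\tau}+z_{1-\gamma})
\]
and $z_t$ is the standard normal $t$-quantile.

Our main result concerns models $\theta_0=g(\alpha,\beta)$ with $s\ge2$ bounded derivatives. We require $r_0$ singular values of the nuisance Jacobian to be bounded away from zero, and leave the other $q-r_0$ free. Put $h_0:=s^{-1}(q-r_0)\log n$. Suppose that $m/\log n\to\infty$ and that every $\theta\notin\Theta_0$ is an alternative. Then the threshold of the best test in the worst model is asymptotically
\begin{equation}\label{opt}
h_0+(h_0+\lambda_m).
\end{equation}
The worst-case threshold of the MD test, with the best constant critical value for each model, is asymptotically at least
\begin{equation}\label{md}
\Big(\sqrt{h_0}+\sqrt{h_0+\lambda_m}\Big)^2 .
\end{equation}
For $s=2$, each nuisance direction of unknown strength thus costs $\log n$ units of noncentrality. MD pays twice the necessary amount when $h_0$ dominates $\lambda_m$.

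The two formulas involve the same two radii. The MD test adds the radii, and the optimal test adds their squares. To achieve this we form a confidence set for $\theta_0$ inside the null and fit the data over the \emph{convex hull} of that set. We then measure the error of the fit on a small held-out part of the sample. Convexity lets us replace the triangle inequality by a Pythagorean one. The test has correct level in finite samples for every compact null set, and it uses no knowledge of ranks or smoothness.

We prove three further results. The first is the exact threshold when the alternatives are generated by the model. The second is that a scalar $\beta$ which is a Lipschitz function of the reduced form can require confidence intervals of length of order $\sqrt{\log n/n}$. Both assume $m/\log n\to\infty$. The third lets $n$ grow before $m$. One nuisance direction of unknown strength then raises the worst-case threshold from order $\sqrt m$ to order $m$. In this last regime we determine the constant only within a factor of two.

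Section \ref{LR} reviews related work and Section \ref{Ex} gives examples. Section \ref{MD} states the results, Section \ref{Imp} describes the procedures, and Section \ref{Con} concludes. Proofs are in Appendix \ref{Pr}.

\section{Literature Review}\label{LR}

The chi-squared theory for overparameterized models is due to \citet{Sh}, and \citet{AE} add estimated degrees of freedom. Without rank conditions, the general method for subvectors is projection \citep{SW,DT}. It has been refined by \citet{CZ}, by \citet{AC} when the source of the identification failure is known, by \citet{AM} through curvature bounds, and by \citet{BN} near points where a gradient vanishes. For linear instrumental variables, see \citet{GKM} and \citet{HW}. \citet{EMW} compute nearly optimal tests numerically for a given problem, and \citet{YW} obtain exact minimax estimation risk near nonidentification in a class of likelihood models. We know of no earlier result that gives the best attainable power over a class of structural models with unrestricted identification.

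The order $\sqrt m$ for a linear null is classical in minimax testing \citep{Ba,IS}. \citet{BCG} show that convex nulls can require almost order $m$. \citet{KZ} find the worst-case rate for estimating smooth functionals of a normal mean, using random signs on a packing, a device that we borrow. These last two papers determine orders of magnitude. Exact constants involving $\log n$ are familiar from sup-norm testing of a simple null \citep{LT}. Here the logarithm arises from the composite null itself.

Our procedures combine several known ideas. Local entropy and tests between convex sets go back to \citet{LC} and \citet{Bi}. The averaged posterior mean of Section \ref{Imp} is a progressive mixture, as in \citet{YB}. \citet{LM} fit over the convex hull of a set of near-minimizers, in order to aggregate estimators. \citet{RV} estimate the error of a fit on held-out data, and \citet{RY} split a normal observation by adding noise. The proofs use Taylor cells as in \citet{Yo}, the soft-covering argument of \citet{HV}, and the volume argument of \citet{Po}. What is new is the thresholds, the fact that this combination attains them, and the failure of MD to do so.

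\section{Examples}\label{Ex}

\subsection{Matching Impulse Responses or Simulated Moments}

In these applications $g$ does not depend on $\theta$, and $\widehat F$ is the optimally weighted statistic of \citet{AE}. A few structural parameters are often matched to dozens of moments, so $m$ is large relative to $\log n$. If $\beta$ is a single structural coefficient, the natural alternatives are those generated by the model.

\subsection{Testing Calibrated Parameters}

If $\beta$ collects the calibrated parameters, its dimension can exceed $m$. The application in \citet{AE} has eleven calibrated parameters and eight moments. It is then natural to treat every $\theta\notin\Theta_0$ as an alternative, which also covers misspecification.

\subsection{Games}

In \citet{PS}, $\theta$ is a vector of choice probabilities and $g$ is a best-response map. The null set can have singular points, and $I_m-\nabla_\theta g$ need not be invertible. Theorem \ref{finite} uses only the compactness of the solution set, so it allows for both.

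\section{Minimum Distance Inference}\label{MD}

\begin{assumption}\label{normal}
$\widehat\theta\sim N(\theta_0,\Sigma/n)$, where $\Sigma$ is known and nonsingular.
\end{assumption}

\begin{assumption}\label{compact}
The set of pairs $(\theta,\beta)$ such that $\theta=g(\theta,\alpha,\beta)$ for some $\alpha$ is compact, and $\Theta_0$ is nonempty.
\end{assumption}

Write $X:=\sqrt n\,\Sigma^{-1/2}\widehat\theta\sim N(\mu,I_m)$. In these units, let $S_0$ be the null set, $\mathcal M$ the set of pairs $(\mu,\beta)$ allowed by the model, and $S_1$ the set of $\mu$ that occur in $\mathcal M$. Then $D=d(\mu,S_0)^2$, where $d$ is Euclidean distance. We call the alternatives \emph{structural} if $\mu$ ranges over $S_1$, and \emph{unrestricted} if it ranges over $\R^m$. Tests may be randomized and may depend on $g$. We write $B(c,R)$ for a closed ball and $\chi^2_{m,t}$ for the $t$-quantile of $\chi_m^2$.

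The procedures depend on a number $\delta$ with $0<6\delta<\min\{\tau,\gamma\}$. Put
\[
\ell:=\log(1/\delta),\qquad\kappa:=\sqrt{2\ell/\delta},\qquad
\lambda_{m,\delta}:=\frac{\chi^2_{m,1-\tau+5\delta}-\chi^2_{m,\gamma-3\delta}}{1-\delta}.
\]
To a nonempty compact set $S$ we attach a crude radius $R$ and a refined squared radius $V$, in either of two ways. The \emph{dimension version} is
\[
R^2:=\chi^2_{m,1-\delta}/\delta,\qquad V:=\chi^2_{m,1-\delta}/(1-2\delta).
\]
The \emph{net version} takes a maximal set $\mathcal N\subset S$ of points at mutual distance at least one, and sets
\[
R:=3+2\sqrt{\frac{2(\log|\mathcal N|+\ell)}{\delta}},\quad
N:=\max_{c\in\mathcal N}|\mathcal N\cap B(c,R)|,\quad
V:=\frac{2\log N+1+2\sqrt{2\ell}+\kappa^2}{(1-\delta)(1-2\delta)}.
\]
Let $(R_j,V_j)$ be the values for $S_j$. For scalar $\beta$, define the modulus of identification
\[
\omega(x):=\max\{|\beta-\tilde\beta|:(\mu,\beta),(\tilde\mu,\tilde\beta)\in\mathcal M,\ |\mu-\tilde\mu|\le x\}.
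\]
Section \ref{Imp} defines Test 1, Test 2 and a confidence interval.

\begin{theorem}\label{finite}
Let Assumptions \ref{normal} and \ref{compact} hold. In either version, and for all $n$ and $m$:
\begin{enumerate}
\item[(i)] Test 1 has level $\tau$. Its power is at least $1-\gamma$ at every $\mu\in\R^m$ with
\[
\sqrt D>6\kappa+\big(2V_0+\lambda_{m,\delta}+8\kappa R_0\big)^{1/2}.
\]
\item[(ii)] Test 2 has level $\tau$. Its power is at least $1-\gamma$ at every $\mu\in S_1$ with $\sqrt D\ge6\kappa+\sqrt{V_0+V_1}$.
\item[(iii)] For scalar $\beta$, the interval has coverage at least $1-\tau$ at every point of $\mathcal M$. Its length never exceeds
$\omega(\sqrt{2V_1}+12\kappa)+2\delta\,\omega(2\sqrt{V_1})$.
\end{enumerate}
\end{theorem}

\begin{remark}
Projecting a confidence ball of squared radius $V_1$ guarantees a length of $\omega(2\sqrt{V_1})$. In its leading term, part (iii) divides the argument of $\omega$ by $\sqrt2$. It does so for every model, including those in which $\beta$ is only set identified.
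\end{remark}

\begin{remark}
Normality can be relaxed. Suppose that $X-\mu$ can be coupled with a standard normal vector with Euclidean error $o_P(\varsigma_n)$, uniformly, for a known $\varsigma_n\to0$. Add independent $N(0,\varsigma_n^2I_m)$ noise to $X$. The total variation distance between $N(x,\varsigma^2I_m)$ and $N(y,\varsigma^2I_m)$ is at most $|x-y|/\varsigma$, so the law of the result is within $o(1)$ of $N(\mu,(1+\varsigma_n^2)I_m)$. Theorem \ref{finite} then applies with sample size $n/(1+\varsigma_n^2)$, up to $o(1)$ errors in the probabilities.
\end{remark}

We now show that the leading terms in Theorem \ref{finite} cannot be improved over a class of smooth models. Fix integers $q,p\ge1$, $s\ge2$, $0\le r_0\le q$ and $r_0\le r_1\le r_0+p$, and a constant $L\ge2$.

\begin{assumption}\label{smooth}
The map $g$ does not depend on $\theta$, the parameter space is $[-1,1]^{q+p}$, and $\beta_0=0$. The map $G:=\Sigma^{-1/2}g$ satisfies:
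(i) its partial derivatives of orders $1$ to $s$ are continuous and have Euclidean norm at most $L$;
(ii) at least $r_0$ singular values of $\nabla_\alpha G(\alpha,\beta_0)$ are at least $1/L$, for every $\alpha$;
(iii) at least $r_1$ singular values of $\nabla_{(\alpha,\beta)}G$ are at least $1/L$, at every point.
\end{assumption}

With unrestricted alternatives only $g(\cdot,\beta_0)$ matters, and we drop (iii). Let $\mathcal G$ be the class of models satisfying Assumption \ref{smooth}. Define
\[
u_0:=q-r_0,\qquad u_1:=q+p-r_1,\qquad h_j:=\frac{u_j}{s}\log n,
\]
with $u_1=h_1=\infty$ for unrestricted alternatives. Thus $u_0$ is the largest level of under-identification that the class permits under the null, and $u_0\le u_1$. Let $D^*(g)$ be the infimum of the thresholds of all level-$\tau$ tests. Let $D^{MD}(g)$ be the infimum over the level-$\tau$ tests of the form $1(\widehat F>c)$ with $c$ constant.

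\begin{theorem}\label{main}
Let Assumption \ref{normal} hold, let $u_1\ge1$, and let $n\to\infty$ with $m/\log n\to\infty$. For structural or unrestricted alternatives,
\[
\sup_{g\in\mathcal G}D^*(g)=(1+o(1))\big(h_0+\min\{h_1,\;h_0+\lambda_m\}\big).
\]
The upper bound is attained, uniformly over $\mathcal G$, by the net version of Test 1 or Test 2 with $\delta=\min\{\log n,m/\log n\}^{-1/4}$. One uses Test 2 if the alternatives are structural and its bound in Theorem \ref{finite} is the smaller.
\end{theorem}

\begin{theorem}\label{MDthm}
Under the conditions of Theorem \ref{main}, with unrestricted alternatives,
\[
\sup_{g\in\mathcal G}D^{MD}(g)\ge(1-o(1))\Big(\sqrt{h_0}+\sqrt{h_0+\lambda_m}\Big)^2 .
\]
The same lower bound holds for the worst-case threshold of the test $1(\widehat F>\chi^2_{m-\widehat r,1-\tau})$, for any estimated rank $\widehat r\in\{0,\dots,q\}$.
\end{theorem}

\begin{remark}
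These are (\ref{opt}) and (\ref{md}). If $u_0\ge1$, their ratio tends to two when $m=o(\log^2n)$ and to one when $m/\log^2n\to\infty$. Since $D$ is proportional to $n$, a factor of two amounts to half of the sample.
\end{remark}

\begin{remark}
The models that attain the lower bounds change with $n$, as in the usual weak identification asymptotics. In $u_0$ nuisance directions their derivatives are small but do not vanish identically. The theorems concern the worst case, and they do not say that every under-identified model pays the price.
\end{remark}

The price appears even when $\beta$ itself is as well identified as one could ask.

\begin{theorem}\label{CI}
Let Assumption \ref{normal} hold, let $p=1$, $r_1=r_0+1$, $u_0\ge1$ and $\tau<1/2$, and let $n\to\infty$ with $m/\log n\to\infty$. Consider the models in $\mathcal G$ for which
\begin{equation}\label{lip}
|\beta-\tilde\beta|\le|G(\alpha,\beta)-G(\tilde\alpha,\tilde\beta)|\quad\text{for all }(\alpha,\beta),(\tilde\alpha,\tilde\beta).
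\end{equation}
In each of them the interval of Theorem \ref{finite}, tuned as in Theorem \ref{main}, has length at most $(1+o(1))\sqrt{2h_0/n}$. Conversely, for each $\epsilon\in(0,1)$ there is a sequence of such models in which every interval with coverage at least $1-\tau$ has length at least
\[
(1-\epsilon)\sqrt{1-L^{-2}}\,\sqrt{2h_0/n}
\]
with probability at least $1-2\tau-o(1)$, at some parameter value.
\end{theorem}

The last result lets the sample size grow first.

\begin{theorem}\label{fixed}
Let Assumption \ref{normal} hold and let $u_0\ge1$. For structural or unrestricted alternatives, as $m\to\infty$,
\[
(1-o(1))\,m\le\liminf_{n\to\infty}\sup_{g\in\mathcal G}D^*(g)\le\limsup_{n\to\infty}\sup_{g\in\mathcal G}D^*(g)\le(2+o(1))\,m .
\]
The upper bound holds for every $n$ and every model satisfying Assumption \ref{compact}. For unrestricted alternatives, $\liminf_{n}\sup_{g\in\mathcal G}D^{MD}(g)\ge(4-o(1))\,m$.
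\end{theorem}

\begin{remark}\label{pack}
We do not know the exact constant in Theorem \ref{fixed}. Let $\Delta_k\ge2^{-k}$ be the largest density of a sphere packing in $\R^k$. The proof gives the lower bound $(4-o(1))\Delta_k^{2/k}m$, where $k=m-O(1)$. Our upper bound therefore implies the estimate $\Delta_k\le2^{-k/2+o(k)}$ of \citet{Bl}. A proof that the constant equals one would give $\Delta_k=2^{-k+o(k)}$.
\end{remark}

\section{Implementation}\label{Imp}

Draw an $m$-dimensional Brownian bridge $(B_t)$ independently of the data, and put $Y_t:=tX+B_t$ for $0\le t\le1$. Then $Y_t-t\mu$ is a standard Brownian motion, so the increments of $Y$ act as independent subsamples. Define
\[
X_1:=\frac{Y_\delta}{\delta},\qquad X_3:=\frac{Y_1-Y_{1-\delta}}{\delta},\qquad X_*:=\frac{Y_1-Y_\delta}{1-\delta},
\]
and $\tilde Y_t:=Y_{\delta+t}-Y_\delta$ for $0\le t\le T:=1-2\delta$.

\subsection{Localization and convex fit}

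The following steps are applied to a compact set $S$ with constants $(R,V)$.
\begin{enumerate}
\item Compute a pilot $c$. In the dimension version, $c:=X_1$. In the net version, $c$ is a point of $\mathcal N$ nearest to $X_1$.
\item Compute a refined estimate $\widehat\mu$. In the dimension version, $\widehat\mu:=\tilde Y_T/T$. In the net version, $\widehat\mu:=T^{-1}\int_0^T\bar\mu_t\,dt$, where $\bar\mu_t$ is the mean of the points $a\in\mathcal N\cap B(c,R)$ under weights proportional to $\exp(\ip{a}{\tilde Y_t}-t|a|^2/2)$.
\item Form the confidence set $K:=S\cap B(c,R)\cap B(\widehat\mu,\sqrt V)$.
\item For a nonempty compact $K'\subset K$, define its \emph{center} as the point of the convex hull of $K'$ nearest to $\widehat\mu$.
\end{enumerate}
None of these steps uses $X_3$. To \emph{compare} two sets that have centers, declare the loser to be the one whose center is farther from $X_3$. Ties are broken by a fixed rule. Let $K_j$ be the confidence set obtained from $S_j$.

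\subsection{Tests and confidence interval}

\noindent\textbf{Test 1.} Reject if $K_0$ is empty. Otherwise let $z$ be its center and $c$ its pilot, and reject if
\begin{equation}\label{stat}
\widehat Q:=|X_*-c|^2-2\ip{X_3-c}{z-c}+|z-c|^2>V_0+\frac{\chi^2_{m,1-\tau+5\delta}}{1-\delta}+4\kappa R_0 .
\end{equation}

\noindent\textbf{Test 2.} Let $K_1':=\{a\in K_1:d(a,S_0)\ge6\kappa+\sqrt{V_0+V_1}\}$. Reject if $K_0$ is empty, or if $K_0$ and $K_1'$ are both nonempty and $K_0$ loses their comparison.

\medskip
\noindent\textbf{Confidence interval.}
\begin{enumerate}
\item Let $\mathcal C:=\{\beta:(a,\beta)\in\mathcal M\text{ for some }a\in K_1\}$. If $\mathcal C$ has at most one point, report it.
\item Put $J:=\lceil1/\delta\rceil$, $\nu:=\operatorname{diam}(\mathcal C)/J$, $w:=\omega(\sqrt{2V_1}+12\kappa)+\nu$, and $b_j:=\min\mathcal C+j\nu$ for $j=1,\dots,J$.
\item Let $K_j^-$ be the set of $a\in K_1$ that are paired in $\mathcal M$ with some $\beta\in(-\infty,b_j]$. Define $K_j^+$ in the same way from $[b_j+w,\infty)$. Whenever both are nonempty, compare them and delete the loser's half-line from $\mathcal C$.
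\item Report the smallest closed interval that contains what remains.
\end{enumerate}

\section{Conclusion}\label{Con}

In smooth models with a normal reduced form and many more than $\log n$ moments, the worst-case cost of unknown identification has an exact first-order value. It is determined by the smoothness and by the number of directions that may be under-identified. Refitting over the convex hull of a confidence set attains this value, and the MD statistic in general does not, whatever constant critical value is used.

The remainder terms in our finite-sample bounds are large, and we have not studied the procedures by simulation. The exact constant when $m=O(\log n)$ remains open.

\appendix
\section{Main Proofs}\label{Pr}

We use the bound $P(N(0,1)\ge x)\le e^{-x^2/2}$ for $x\ge0$ without comment. In particular, $P(N(0,1/\delta)\ge\kappa)\le\delta$.

\subsection{Finite-sample results}

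\begin{lemma}\label{loc}
In either version: (a) for every $\mu\in\R^m$, $P(|c-\mu|\le R+3d(\mu,S))\ge1-\delta$; (b) for every $\mu\in S$, $P(\mu\in K)\ge1-3\delta$.
\end{lemma}

\pf{} In the dimension version, $\delta|X_1-\mu|^2$ and $T|\widehat\mu-\mu|^2$ are $\chi^2_m$, and both claims follow.

In the net version, let $a^*$ be a point of $\mathcal N$ nearest to $\mu$. By maximality of $\mathcal N$, $|a^*-\mu|\le d(\mu,S)+1$. By a union bound, with probability at least $1-\delta$,
\[
\ip{X_1-\mu}{a-a^*}\le\tfrac12(R-3)|a-a^*|\qquad\text{for all }a\in\mathcal N .
\]
The definition of $c$ gives $|c-a^*|^2\le2\ip{X_1-a^*}{c-a^*}$. On this event, therefore, $|c-a^*|\le2|a^*-\mu|+R-3$, which proves (a). If $\mu\in S$, then on the same event both $\mu$ and $a^*$ lie in $B(c,R)$.

Let $\mu\in S$ and condition on such a value of $X_1$. The process $W_t:=\tilde Y_t-t\mu$ is a Brownian motion. Let $\mathcal L_t$ be the average of $\exp(\ip{a-\mu}{W_t}-t|a-\mu|^2/2)$ over $a\in\mathcal N\cap B(c,R)$. These terms are proportional to the weights that define $\bar\mu_t$, so $d\mathcal L_t=\mathcal L_t\ip{\bar\mu_t-\mu}{dW_t}$. By It\^o's formula,
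\[
\log\mathcal L_T=M-\tfrac12U,\qquad M:=\int_0^T\ip{\bar\mu_t-\mu}{dW_t},\qquad U:=\int_0^T|\bar\mu_t-\mu|^2dt .
\]
Keeping only the term $a^*$ shows that $\log\mathcal L_T\ge-\log N-\sqrt{2\ell}-\frac12$ with probability at least $1-\delta$. Since $E\exp(\delta M-\delta^2U/2)\le1$, we also have $M\le\delta U/2+\ell/\delta$ with probability at least $1-\delta$. On both events,
\[
(1-\delta)U\le2\log N+1+2\sqrt{2\ell}+\kappa^2 .
\]
Jensen's inequality then gives $|\widehat\mu-\mu|^2\le U/T\le V$. \QED

The next lemma contains the Pythagorean inequality mentioned in the introduction.

\begin{lemma}\label{hull}
Let $K'\subset B(\widehat\mu,\sqrt V)$ be nonempty and compact, with center $z$. Then
\[
|\mu-z|^2\le V\quad\text{for }\mu\in K',\qquad|\mu-z|^2\ge d(\mu,K')^2-V\quad\text{for }\mu\in\R^m.
\]
\end{lemma}

\pf{} Projection onto a closed convex set does not increase the distance to any point of that set. This gives the first claim. Since $z$ is a convex combination of points of $K'$, some $a\in K'$ satisfies $\ip{a-z}{\mu-z}\ge0$. Then $|\mu-a|^2\le|\mu-z|^2+|a-z|^2\le|\mu-z|^2+V$. \QED

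\begin{lemma}\label{duel}
Let $K'$ and $K''$ be as in Lemma \ref{hull}, with squared radii $V'$ and $V''$, and let them and their centers be determined by $(Y_t)_{t\le1-\delta}$. Suppose that $\mu\in K'$ and that $d(K',K'')\ge\sqrt{V'+V''}+6x$, where $x>0$. Then, given $(Y_t)_{t\le1-\delta}$, the set $K'$ loses the comparison with probability at most $e^{-\delta x^2/2}$.
\end{lemma}

\pf{} Let $\rho:=d(K',K'')$ and let $z',z''$ be the centers. Lemma \ref{hull} gives
\[
|\mu-z''|^2-|\mu-z'|^2\ge\rho^2-V'-V''\ge6x\rho,\qquad|z'-z''|\le\rho+\sqrt{V'}+\sqrt{V''}\le3\rho .
\]
If $|X_3-z'|\ge|X_3-z''|$, then $2\ip{X_3-\mu}{z''-z'}\ge6x\rho$. So the component of $X_3-\mu$ in the direction of $z''-z'$ is at least $x$. This component is conditionally $N(0,1/\delta)$. \QED

\pf{ of Theorem \ref{finite}} (i) Put $Z:=\sqrt{1-\delta}\,(X_*-\mu)\sim N(0,I_m)$. When $K_0$ is nonempty, expanding (\ref{stat}) gives
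\[
\widehat Q=|\mu-z|^2+\frac{|Z|^2}{1-\delta}+e_1+e_2,\qquad e_1:=2\ip{X_*-\mu}{\mu-c},\quad e_2:=-2\ip{X_3-\mu}{z-c}.
\]
Now $X_*$ is independent of $c$, $X_3$ is independent of $(c,K_0,z)$, and $|z-c|\le R_0$. Hence each of the four events $\pm e_1>2\kappa|\mu-c|$ and $\pm e_2>2\kappa R_0$ has probability at most $\delta$.

Let $\mu\in S_0$. If $\mu\in K_0$, then $|\mu-z|^2\le V_0$ and $|\mu-c|\le R_0$. By Lemma \ref{loc}(b), the rejection probability is at most $3\delta+2\delta+(\tau-5\delta)=\tau$.

Now let $\rho:=d(\mu,S_0)$ satisfy the stated inequality. By Lemmas \ref{loc}(a) and \ref{hull}, outside an event of probability at most $3\delta+(\gamma-3\delta)$, either $K_0$ is empty or
\[
\widehat Q\ge\rho^2-V_0+\frac{\chi^2_{m,\gamma-3\delta}}{1-\delta}-4\kappa R_0-6\kappa\rho .
\]
This exceeds the critical value, because $\rho^2-6\kappa\rho\ge(\rho-6\kappa)^2>2V_0+\lambda_{m,\delta}+8\kappa R_0$.

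(ii) Under the null, $\mu\in K_0$ with probability at least $1-3\delta$. Under the stated alternatives, $\mu\in K_1'$ with probability at least $1-3\delta$. Lemma \ref{duel} with $x=\kappa$ bounds each error probability by $4\delta$.

(iii) Since $w>\omega(\sqrt{2V_1}+12\kappa)$, we have $d(K_j^-,K_j^+)\ge\sqrt{2V_1}+12\kappa$. Let $(\mu,\beta)\in\mathcal M$ and suppose that $\mu\in K_1$. Then $\beta$ is deleted only if a set containing $\mu$ loses a comparison. By Lemma \ref{duel} with $x=2\kappa$, this has probability at most $J\delta^4\le\delta$. The coverage is therefore at least $1-4\delta$.

Suppose that $\beta,\tilde\beta\in\mathcal C$ and $\tilde\beta-\beta\ge w+\nu$. Choose $j$ with $\beta\le b_j\le\beta+\nu$. Then $\tilde\beta\ge b_j+w$, so comparison $j$ deletes one of the two points. The length is thus at most $w+\nu$. Finally, $\nu\le\delta\,\omega(2\sqrt{V_1})$. \QED

\subsection{Smooth models}

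Below, $C$ denotes constants that depend only on $q$, $p$, $s$ and $L$. In particular, they do not depend on $m$.

\begin{lemma}\label{entropy}
Under Assumption \ref{smooth}, the net version applied to $S_j$ has $|\mathcal N|\le Cn^{(q+p)/2}$ and $2\log N\le h_j+C\log R_j$.
\end{lemma}

\pf{} The set $S_j$ is the image under $\sqrt n\,G$ of a cube of dimension $k$, where $k=q$ or $k=q+p$. The first claim follows from the Lipschitz bound on $G$.

We next show that $\{\xi:|G(\xi)-y|\le t\}$ has volume at most $Ct^{r_j}$, for all $y$ and $t>0$. This is trivial if $r_j=0$. Otherwise, divide the cube into $C$ subcubes on each of which $\nabla G$ varies by at most $1/(2L)$ in operator norm. For each subcube there is an $r_j$-dimensional subspace $E$ such that $|G(\xi)-G(\tilde\xi)|\ge|\xi-\tilde\xi|/(2L)$ whenever $\xi-\tilde\xi\in E$. Within the subcube, every slice of our set parallel to $E$ has diameter at most $4Lt$. Fubini's theorem gives the volume bound.

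Now divide the cube into cells of side $\zeta\asymp n^{-1/(2s)}$. Choose them so small that, on each cell, $\sqrt n\,G$ is within $1/8$ of a Taylor polynomial of degree $s-1$. A cell whose image meets $B(c,R_j)$ lies in $\{|G-c/\sqrt n|\le CR_j\zeta\}$. So there are at most $CR_j^{r_j}\zeta^{r_j-k}$ such cells.

The values of one Taylor polynomial lie in an affine space of dimension at most $C$. Project onto this space the points of $\mathcal N\cap B(c,R_j)$ that belong to the image of the cell. The projections are at least $3/4$ apart and lie in a ball of radius $R_j$. There are thus at most $(CR_j)^C$ of them. Hence $N\le(CR_j)^Cn^{u_j/(2s)}$, and the claim follows because $R_j\ge3$. \QED

All the lower bounds use one construction, with $\Sigma=I_m$. Put
\[
\Lambda:=\log n,\qquad\eta:=(\Lambda^2/\sqrt n)^{1/s}.
\]
Let $k:=r_1$ for structural alternatives and $k:=r_0$ for unrestricted ones, and put $\bar m:=m-k-1$. Write $\R^m=\R^k\times\R\times\R^{\bar m}$. Let $e$ be the unit vector of the middle factor, and regard $\R^{\bar m}$ as a subspace of $\R^m$. For finite $u_j$, put $N_j:=\lceil(10\eta)^{-u_j}\rceil$. Then $2\log N_j=(1+o(1))h_j$.

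\begin{lemma}\label{embed}
Let $u_1\ge1$. Let $P_0$ and $P_1$ be disjoint subsets of the ball $B(0,\Lambda^{2/3})$ of $\R^{\bar m}$, with $1\le|P_0|\le N_0$. Suppose that $|P_1|\le N_1$ for structural alternatives, and that $P_1$ is empty for unrestricted ones. For large $n$ there is a model in $\mathcal G$ with $P_0\subset S_0$, $P_1\subset S_1$, and
\begin{equation}\label{far}
d(b,S_0)^2\ge d(b,P_0)^2/(1+\Lambda^{-2/3}).
\end{equation}
Here $b$ is any point of $P_1$ for structural alternatives, and any point of $\R^{\bar m}$ for unrestricted ones.
\end{lemma}

\pf{} Let $y\in\R^k$ consist of $r_0$ coordinates of $\alpha$ and $k-r_0$ coordinates of $\beta$. Let $x$ consist of the other coordinates, omitting $\beta$ altogether for unrestricted alternatives. Fix a smooth function $\psi$, supported in the unit ball, with $0\le\psi\le\psi(0)=1$. To each $a\in P_0\cup P_1$ assign a point $x_a$, these points being at least $3\eta$ apart. If $u_0<u_1<\infty$, put the points for $P_0$ on the subspace where the $\beta$-part of $x$ is zero, and those for $P_1$ at distance at least $3\eta$ from it. There is room for this when $n$ is large. With $\psi_a(x):=\psi((x-x_a)/\eta)$, define
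\[
F(x):=\Lambda e+\sum_{a\in P_0\cup P_1}\psi_a(x)(a-\Lambda e),\qquad\sqrt n\,g:=(\sqrt n\,y,\ F(x)).
\]
If $u_1=u_0$, all of $\beta$ belongs to $y$. In that case replace the coordinate $\sqrt n\beta_1$ by
\begin{equation}\label{shift}
L\big(\sqrt n\beta_1-\phi(x)\big),\qquad\phi:=\frac\sigma2\Big(1-\sum_{a\in P_0}\psi_a+\sum_{a\in P_1}\psi_a\Big),
\end{equation}
with $\sigma=\Lambda$.

The derivatives of $g$ in $x$, up to order $s$, are $O(\Lambda n^{-1/2}\eta^{-s})=O(1/\Lambda)$. The derivatives in the coordinates of $y$ are constant and orthogonal, with norm $1$ or $L$. So $g\in\mathcal G$ for large $n$, and this remains true for any $\sigma\in(0,\Lambda]$. Each $a\in P_0\cup P_1$ is attained at $x=x_a$ and $y=0$, except that under (\ref{shift}) the points of $P_1$ are attained at $\beta_1=\sigma/\sqrt n$. In particular $P_0\subset S_0$.

Under the null, $F(x)=(1-t)\Lambda e+ta$ for some $a\in P_0$ and $t\in[0,1]$, with one exception. Under (\ref{shift}), $x$ may lie in the support of some $\psi_a$ with $a\in P_1$. Then the coordinate (\ref{shift}) has absolute value at least $\Lambda$, which exceeds $d(b,P_0)$ for $b\in P_1$. For all other null points, the Cauchy--Schwarz inequality gives
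\[
|b-a|^2\le\big(|b-ta|+(1-t)|a|\big)^2\le\Big(1+\frac{|a|^2}{\Lambda^2}\Big)\big(|b-ta|^2+(1-t)^2\Lambda^2\big).
\]
The last factor equals $|b-F(x)|^2$, and (\ref{far}) follows. \QED

\begin{lemma}\label{soft}
Let $a_1,\dots,a_{N'}$ be independent $N(0,vI_{\bar m}/\bar m)$ vectors. Suppose that $v\to\infty$ and $\liminf 2\log N'/v>1$. Then the expected total variation distance between $\frac1{N'}\sum_iN(a_i,I_{\bar m})$ and $N(0,(1+v/\bar m)I_{\bar m})$ tends to zero.
\end{lemma}

\pf{} Let $l(a,x)$ be the density of $N(a,I_{\bar m})$ relative to the second law. If $a\sim N(0,vI_{\bar m}/\bar m)$ and $x=a+Z$, with $Z$ an independent standard normal vector, then
\[
\log l=\frac{\bar m}2\log\Big(1+\frac v{\bar m}\Big)+\frac12\Big(\frac{|x|^2}{1+v/\bar m}-|Z|^2\Big).
\]
Its mean is at most $v/2$ and its variance is $v/(1+v/\bar m)\le v$. Split $l$ into $l\,1(l\le H)$ and $l\,1(l>H)$. Bound the fluctuation of the first part through its variance, and that of the second by twice its mean. The expected $L^1$ distance is then at most $\sqrt{H/N'}+2P(l>H)$, where $P$ refers to the law of $(a,x)$ above. Take $\log H=(1+\epsilon)v/2$ with $\epsilon>0$ small, and apply Chebyshev's inequality. \QED

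\pf{ of Theorem \ref{main}} \emph{Upper bound.} The choice of $\delta$ gives $\delta\to0$, $\log n\le\delta^4m$ and $\kappa^2=o(\sqrt{\log n})$. By Lemma \ref{entropy}, uniformly over $\mathcal G$,
\begin{equation}\label{orders}
R_j=O(\sqrt{\log n/\delta}),\qquad\kappa R_j=O(\delta\sqrt{\ell m})=o(\lambda_m),\qquad V_j\le(1+o(1))h_j+o(\sqrt{\log n}).
\end{equation}
Also $\sqrt{\log n}=o(\lambda_m)$, and $\lambda_{m,\delta}/\lambda_m\to1$ by the central limit theorem. By Theorem \ref{finite}, Test 1 has threshold at most $(1+o(1))(2h_0+\lambda_m)$. For structural alternatives, Test 2 has threshold at most $(1+o(1))(h_0+h_1)$.

\emph{Lower bound.} Fix $\epsilon\in(0,1)$ and put
\[
v_0:=(1-\epsilon)h_0,\qquad v_1:=(1-\epsilon)\min\{h_1,h_0+\lambda_m\}.
\]
Then $v_1\to\infty$, $v_0=o(m)$ and $0\le v_1-v_0\le(1-\epsilon)\lambda_m$. For finite $u_j$, let $P_j$ consist of $N_j$ independent draws from $N(0,v_jI_{\bar m}/\bar m)$, and let $\pi_j$ be uniform on $P_j$. If $u_0=0$, this means that $P_0=\{0\}$. For unrestricted alternatives, let $\pi_1:=N(0,v_1I_{\bar m}/\bar m)$.

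Since $\log N_j=o(m)$, chi-squared tail bounds show that $|a|^2=(1+o_P(1))v_j$ uniformly over $a\in P_j$. So Lemma \ref{embed} applies with probability tending to one. A draw $b$ from $\pi_1$ is marginally $N(0,v_1I_{\bar m}/\bar m)$ and independent of $P_0$. Hence $|b|^2=(1+o_P(1))v_1$ and
\begin{equation}\label{orth}
\max_{a\in P_0}|\ip ab|=O_P\big(\sqrt{v_0v_1\log n/m}\big)=o_P(v_0+v_1).
\end{equation}
By (\ref{far}), Lemma \ref{soft} and Markov's inequality, we can fix a realization with two properties. First, $\pi_1$ gives mass $1-o(1)$ to alternatives with $D\ge(1-\epsilon)(v_0+v_1)$. Second, under the prior $\pi_j$, the law of the last $\bar m$ coordinates of $X$ is within $o(1)$ of $N(0,(1+v_j/\bar m)I_{\bar m})$ in total variation. The other coordinates are independent standard normals under both priors.

Consider a test of size at most $\tau+o(1)$. By the Neyman--Pearson lemma, its average power under $\pi_1$ is at most
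\[
P\Big(\chi^2_{\bar m}>\frac{\bar m+v_0}{\bar m+v_1}\,\chi^2_{\bar m,1-\tau-o(1)}\Big)+o(1)=\Phi\Big(\frac{v_1-v_0}{\sqrt{2m}}-z_{1-\tau}\Big)+o(1),
\]
where $\Phi$ is the standard normal distribution function. The upper limit of this expression is less than $1-\gamma$. So, for large $n$, the test has power below $1-\gamma$ at some alternative with $D\ge(1-\epsilon)(v_0+v_1)$. Let $\epsilon\downarrow0$. \QED

\pf{ of Theorem \ref{MDthm}} Under the null, $\widehat F\le|X-\mu|^2\sim\chi^2_m$. So the test with an estimated rank has size at most $\tau+o(1)$, and the preceding lower bound applies to it. If $u_0=0$ or $\lambda_m/\log n\to\infty$, the ratio of (\ref{md}) to (\ref{opt}) tends to one and nothing more is needed. By passing to subsequences, we may assume that $u_0\ge1$ and $\lambda_m=O(\log n)$.

Put $\rho_*:=\sqrt{h_0}+\sqrt{h_0+\lambda_m}$, so that $\rho_*^2-2\rho_*\sqrt{h_0}=\lambda_m$. Fix $\epsilon\in(0,1)$ and let $v:=(1-\epsilon)^2\rho_*^2$. Let $P_0$ consist of $N_0$ independent draws from $N(0,vI_{\bar m}/\bar m)$. As before, $|a|^2=(1+o_P(1))v$ uniformly, and we use the model of Lemma \ref{embed}. Write $Z:=X-\mu=(Z_y,Z_e,\bar Z)$.

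The point $\mu=\Lambda e$ is in the null. The set $S_0-\Lambda e$ lies in the union of the subspaces $\R^k\oplus\R(a-\Lambda e)$, $a\in P_0$. At this point, therefore,
\begin{equation}\label{base}
\widehat F\ge|\bar Z|^2-Z_e^2-2\Lambda^{-2}\max_{a\in P_0}\ip a{\bar Z}^2 .
\end{equation}
The maximum is $O_P(v\log N_0)=O_P(\Lambda^2)$. So every valid constant critical value is at least $m+\sqrt{2m}\,(z_{1-\tau}-o(1))$. The same is true of $\chi^2_{m-\widehat r,1-\tau}$.

The alternative $\mu=0$ has $D\ge(1-o(1))v$, by (\ref{far}). Given $\bar Z$, the variables $\ip a{\bar Z}$ are independent $N(0,v|\bar Z|^2/\bar m)$. Their maximum is thus $(1+o_P(1))\sqrt{vh_0}$. By Fubini's theorem we can fix $P_0$ so that, at $\mu=0$,
\[
\widehat F\le\min_{a\in P_0}|Z-a|^2\le|Z|^2+v-2\sqrt{vh_0}+o_P(\log n).
\]
Now $v-2\sqrt{vh_0}=(1-\epsilon)(\lambda_m-\epsilon\rho_*^2)$, and $\rho_*^2\ge4s^{-1}\log n$. Hence $\widehat F\le|Z|^2+(1-\epsilon)\lambda_m$ with probability tending to one. The upper limit of the power at $\mu=0$ is therefore less than $1-\gamma$. Let $\epsilon\downarrow0$. \QED

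\pf{ of Theorem \ref{CI}} Here $u_1=u_0$, and (\ref{lip}) gives $\omega(x)\le x/\sqrt n$. The upper bound follows from Theorem \ref{finite}(iii) and (\ref{orders}).

For the lower bound, draw $P_0$ and $P_1$ as in the proof of Theorem \ref{main}. Now $v_0=v_1=v:=(1-\epsilon)h_0$. A union bound gives (\ref{orth}) simultaneously for all $b\in P_1$. Fix a realization for which $|a|^2/v\to1$, $|b|^2/v\to1$ and $\ip ab/v\to0$, uniformly over $a\in P_0$ and $b\in P_1$, and for which the two mixtures are within $o(1)$ of each other. Use the construction (\ref{shift}) with
\[
\sigma^2:=2(1-\epsilon)(1-L^{-2})\,v .
\]

We claim that $|\phi(x)-\phi(\tilde x)|\le\sqrt{1-L^{-2}}\,|F(x)-F(\tilde x)|$ for large $n$. Write $F(x)=(1-t)\Lambda e+ta$ and $F(\tilde x)=(1-\tilde t)\Lambda e+\tilde t\tilde a$. If $a$ and $\tilde a$ belong to the same $P_j$, the left side equals $\sigma|t-\tilde t|/2$, while $|F(x)-F(\tilde x)|\ge\Lambda|t-\tilde t|$ and $\sigma=o(\Lambda)$. Otherwise the left side equals $\sigma(t+\tilde t)/2$, while
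\[
|F(x)-F(\tilde x)|^2\ge(1-o(1))\,v\,(t^2+\tilde t^2)\ge(1-o(1))\,v\,(t+\tilde t)^2/2 .
\]
This proves the claim. Now $\sqrt n\beta$ equals $\phi(x)$ plus $1/L$ times the coordinate (\ref{shift}). The Cauchy--Schwarz inequality therefore gives (\ref{lip}).

The points of $P_0$ have $\beta=0$ and those of $P_1$ have $\beta=\sigma/\sqrt n$. Under the mixture over $P_0$, an interval with coverage at least $1-\tau$ contains both values with probability at least $1-2\tau-o(1)$. The same then holds at some point of $P_0$. Finally, $\sigma/\sqrt n$ is the stated length. \QED

\pf{ of Theorem \ref{fixed}} For fixed $\delta$, the dimension version has $R_0=O(\sqrt m)$ and $V_0=(1+o(1))m/(1-2\delta)$. The upper bound follows from Theorem \ref{finite}(i) on letting $\delta\downarrow0$.

For the lower bound, fix $\epsilon\in(0,1)$ and put $\rho^2:=4e^{-2\epsilon}\Delta_{\bar m}^{2/\bar m}\bar m$. A saturated packing has density at least $2^{-\bar m}$, so $\rho^2\ge e^{-2\epsilon}\bar m$. By the definition of $\Delta_{\bar m}$, some large cube in $\R^{\bar m}$ contains a set $P$ of points at mutual distance at least $\rho$ with
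\[
\frac{\operatorname{vol}(\mathcal Q)}{|P|}\le\frac{2\operatorname{vol}B(0,\rho/2)}{\Delta_{\bar m}}\le2\,(2\pi e^{1-2\epsilon})^{\bar m/2}.
\]
Here $\mathcal Q$ is the cube enlarged by $2\sqrt{\bar m}$ in every direction, and we used $\operatorname{vol}B(0,t)\le(2\pi et^2/\bar m)^{\bar m/2}$.

Let $\mu$ be uniform on $P$, and let $w_a$ be the posterior probability of $a$ given $\mu+\bar Z$. Then $E\max_aw_a$ is the probability that the posterior mode equals $\mu$. The regions assigned to the different modes are disjoint. Splitting according to whether $|\bar Z|^2/\bar m$ lies in $[1-\epsilon,1+\epsilon]$ gives
\[
E\max_aw_a\le o(1)+\frac{\operatorname{vol}(\mathcal Q)}{|P|}\,(2\pi e^{1-\epsilon})^{-\bar m/2}\le o(1)+2e^{-\epsilon\bar m/2}\to0 .
\]
For independent random signs $\iota_a$,
\[
E\Big\|\frac1{|P|}\sum_a\iota_aN(a,I_{\bar m})\Big\|_{L^1}=E\Big|\sum_a\iota_aw_a\Big|\le\Big(E\max_aw_a\Big)^{1/2}\to0 .
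\]
Fix signs that achieve this bound, and let them split $P$ into $P_0$ and $P_1$. Then $|P_j|/|P|\to1/2$, and the average rejection probabilities of any test over $P_0$ and over $P_1$ differ by $o(1)$. Now hold a large $m$ fixed and let $n\to\infty$. Lemma \ref{embed} applies, because $u_0\ge1$. Every level-$\tau$ test has power below $1-\gamma$ at some point of $P_1$, and there $D\ge\rho^2/(1+\Lambda^{-2/3})$. This proves the lower bound and the statement in Remark \ref{pack}.

For the MD test, let $P_0$ be a finite subset of the sphere of radius $\rho:=(2-\epsilon)\sqrt m$ in $\R^{\bar m}$ that comes within distance one of every point of the sphere. Use Lemma \ref{embed} and let $n\to\infty$. The last term of (\ref{base}) tends to zero, so a valid critical value is at least $(1-o(1))m$ for large $m$. At $\mu=0$ we have $D\ge\rho^2/(1+\Lambda^{-2/3})$ and
\[
\widehat F\le|Z_y|^2+Z_e^2+\big(\big|\rho-|\bar Z|\big|+1\big)^2=\big((1-\epsilon)^2+o_P(1)\big)m .
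\]
The power there tends to zero as $m\to\infty$. Let $\epsilon\downarrow0$. \QED

\begin{thebibliography}{99}\small

\bibitem[Alegre and Escanciano(2023)]{AE} Alegre, J. and J. C. Escanciano (2023): ``Robust Minimum Distance Inference in Structural Models,'' arXiv:2310.05761.

\bibitem[Andrews and Cheng(2012)]{AC} Andrews, D. W. K. and X. Cheng (2012): ``Estimation and Inference with Weak, Semi-Strong, and Strong Identification,'' \emph{Econometrica}, 80, 2153--2211.

\bibitem[Andrews and Mikusheva(2016)]{AM} Andrews, I. and A. Mikusheva (2016): ``A Geometric Approach to Nonlinear Econometric Models,'' \emph{Econometrica}, 84, 1249--1264.

\bibitem[Baraud(2002)]{Ba} Baraud, Y. (2002): ``Non-Asymptotic Minimax Rates of Testing in Signal Detection,'' \emph{Bernoulli}, 8, 577--606.

\bibitem[Bei and Navjeevan(2026)]{BN} Bei, X. and M. Navjeevan (2026): ``Inference under First-Order Degeneracy,'' arXiv:2602.07377.

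\bibitem[Birg\'e(1983)]{Bi} Birg\'e, L. (1983): ``Approximation dans les espaces m\'etriques et th\'eorie de l'estimation,'' \emph{Z. Wahrscheinlichkeitstheorie verw. Gebiete}, 65, 181--237.

\bibitem[Blanchard et~al.(2018)]{BCG} Blanchard, G., A. Carpentier and M. Gutzeit (2018): ``Minimax Euclidean Separation Rates for Testing Convex Hypotheses in $\R^d$,'' \emph{Electronic Journal of Statistics}, 12, 3713--3735.

\bibitem[Blichfeldt(1929)]{Bl} Blichfeldt, H. F. (1929): ``The Minimum Value of Quadratic Forms, and the Closest Packing of Spheres,'' \emph{Mathematische Annalen}, 101, 605--608.

\bibitem[Chaudhuri and Zivot(2011)]{CZ} Chaudhuri, S. and E. Zivot (2011): ``A New Method of Projection-Based Inference in GMM with Weakly Identified Nuisance Parameters,'' \emph{Journal of Econometrics}, 164, 239--251.

\bibitem[Dufour and Taamouti(2005)]{DT} Dufour, J.-M. and M. Taamouti (2005): ``Projection-Based Statistical Inference in Linear Structural Models with Possibly Weak Instruments,'' \emph{Econometrica}, 73, 1351--1365.

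\bibitem[Elliott et~al.(2015)]{EMW} Elliott, G., U. K. M\"uller and M. W. Watson (2015): ``Nearly Optimal Tests When a Nuisance Parameter Is Present under the Null Hypothesis,'' \emph{Econometrica}, 83, 771--811.

\bibitem[Guggenberger et~al.(2019)]{GKM} Guggenberger, P., F. Kleibergen and S. Mavroeidis (2019): ``A More Powerful Subvector Anderson Rubin Test in Linear Instrumental Variables Regression,'' \emph{Quantitative Economics}, 10, 487--526.

\bibitem[Han and Verd\'u(1993)]{HV} Han, T. S. and S. Verd\'u (1993): ``Approximation Theory of Output Statistics,'' \emph{IEEE Transactions on Information Theory}, 39, 752--772.

\bibitem[Hoekstra and Windmeijer(2026)]{HW} Hoekstra, J. and F. Windmeijer (2026): ``Best Feasible Conditional Critical Values for a More Powerful Subvector Anderson--Rubin Test,'' arXiv:2601.17843.

\bibitem[Ingster and Suslina(2003)]{IS} Ingster, Yu. I. and I. A. Suslina (2003): \emph{Nonparametric Goodness-of-Fit Testing under Gaussian Models}, Springer.

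\bibitem[Koltchinskii and Zhilova(2021)]{KZ} Koltchinskii, V. and M. Zhilova (2021): ``Efficient Estimation of Smooth Functionals in Gaussian Shift Models,'' \emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, 57, 351--386.

\bibitem[Le~Cam(1973)]{LC} Le Cam, L. (1973): ``Convergence of Estimates under Dimensionality Restrictions,'' \emph{Annals of Statistics}, 1, 38--53.

\bibitem[Lecu\'e and Mendelson(2009)]{LM} Lecu\'e, G. and S. Mendelson (2009): ``Aggregation via Empirical Risk Minimization,'' \emph{Probability Theory and Related Fields}, 145, 591--613.

\bibitem[Lepski and Tsybakov(2000)]{LT} Lepski, O. V. and A. B. Tsybakov (2000): ``Asymptotically Exact Nonparametric Hypothesis Testing in Sup-Norm and at a Fixed Point,'' \emph{Probability Theory and Related Fields}, 117, 17--48.

\bibitem[Pesendorfer and Schmidt-Dengler(2008)]{PS} Pesendorfer, M. and P. Schmidt-Dengler (2008): ``Asymptotic Least Squares Estimators for Dynamic Games,'' \emph{Review of Economic Studies}, 75, 901--928.

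\bibitem[Poltyrev(1994)]{Po} Poltyrev, G. (1994): ``On Coding without Restrictions for the AWGN Channel,'' \emph{IEEE Transactions on Information Theory}, 40, 409--417.

\bibitem[Rasines and Young(2023)]{RY} Rasines, D. G. and G. A. Young (2023): ``Splitting Strategies for Post-Selection Inference,'' \emph{Biometrika}, 110, 597--614.

\bibitem[Robins and van~der Vaart(2006)]{RV} Robins, J. and A. van der Vaart (2006): ``Adaptive Nonparametric Confidence Sets,'' \emph{Annals of Statistics}, 34, 229--253.

\bibitem[Shapiro(1986)]{Sh} Shapiro, A. (1986): ``Asymptotic Theory of Overparameterized Structural Models,'' \emph{Journal of the American Statistical Association}, 81, 142--149.

\bibitem[Stock and Wright(2000)]{SW} Stock, J. H. and J. H. Wright (2000): ``GMM with Weak Identification,'' \emph{Econometrica}, 68, 1055--1096.

\bibitem[Yang and Wu(2026)]{YW} Yang, K. and Y. Wu (2026): ``Exact Global Minimax Risk near Nonidentification,'' arXiv:2610.32546.

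\bibitem[Yang and Barron(1999)]{YB} Yang, Y. and A. Barron (1999): ``Information-Theoretic Determination of Minimax Rates of Convergence,'' \emph{Annals of Statistics}, 27, 1564--1599.

\bibitem[Yomdin(1983)]{Yo} Yomdin, Y. (1983): ``The Geometry of Critical and Near-Critical Values of Differentiable Mappings,'' \emph{Mathematische Annalen}, 264, 495--515.

\end{thebibliography}

\end{document}
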